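# HIGHER ORDER ACCURACY BEYOND THE WILD BOOTSTRAP FOR HIGH DIMENSIONAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear models whose errors are independent and centered, with variances bounded below and $q>2$ bounded moments. Each error may have its own distribution. We construct one-sided confidence bounds for a linear contrast with coverage error at most $n^{1-q/2+o(1)}$, and show that no bound at the usual distance from the least squares estimator has a better exponent. We assume that the off-diagonal entries of the hat matrix are polynomially small, that the entrywise square of the residual projection is stably invertible, and that the contrast is spread over the sample. These conditions hold for Gaussian designs with $\limsup p/n<1$. The bounds use a vanishing randomization, which can be omitted if the errors have smooth densities. The same upper bound is proved for the level of a randomized heteroscedastic F-test with polynomially many restrictions, under one further design condition.

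*Key words and phrases.* Wild bootstrap, coverage error, heteroscedasticity, linear models, dimension asymptotics.

## 1. Introduction

This paper asks how accurately a confidence level can be attained when a linear model has many parameters and nothing ties the error distributions to one another. The model is

$$Y_i=X_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The $n\times p$ matrix $\mathbf X$ with rows $X_i^T$ has rank $p<n$. It is nonrandom, or else we condition on it. For constants $q>2$ and $B\ge1$, the errors are independent with

$$E\varepsilon_i=0,\qquad E\varepsilon_i^2\ge 1/B,\qquad E|\varepsilon_i|^q\le B. \tag{1.2}$$

The dimension, the design and the error laws may change with $n$. Write $M=I-\mathbf X(\mathbf X^T\mathbf X)^{-1}\mathbf X^T$, and let $\hat\varepsilon=M\mathbf Y$ be the residuals.

WILD BOOTSTRAP. The standard resampling method for this model replaces $\varepsilon_i$ by $\hat\varepsilon_iU_i$, with independent multipliers satisfying

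$$EU_i=0,\qquad EU_i^2=EU_i^3=1 \tag{1.3}$$

[Wu (1986), Liu (1988), Mammen (1993)]. For random designs with enough moments, Mammen proved its consistency when $p^{1+\delta}/n\to0$. From a formal Edgeworth expansion he predicted an error of order $n^{-1}+pn^{-3/2}$ for studentized contrasts.

There are two obstacles to doing better. First, (1.3) forces $EU_i^4\ge2$, so the matching of moments cannot be continued. Second, when $p$ is proportional to $n$, the residuals are not close to the errors.

We show that neither obstacle limits the accuracy of inference. Under the design conditions (2.1)–(2.3) below, which allow $p$ to be any fixed fraction of $n$, the smallest worst-case coverage error of a one-sided confidence bound of the usual size is

$$n^{1-q/2+o(1)}. \tag{1.4}$$

The exponent depends only on the tails of the errors. In particular it is the same as for $p=1$. If all moments are bounded, the coverage error vanishes faster than every power of $n$.

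IDEAL MULTIPLIERS. Suppose formally that $EU_i=0$ and $EU_i^m=1$ for *all* $m\ge2$. For a polynomial $Q$, averaging $Q(\varepsilon_1U_1,\dots,\varepsilon_nU_n)$ over the multipliers would give

$$DQ=\text{the sum of the monomials of }Q\text{ in which no variable has exponent }1. \tag{1.5}$$

Such multipliers do not exist, but the operator $D$ does, and $E\,DQ=EQ$ for independent centered errors. We express the coverage error through polynomials of the form $DQ$, replace them by polynomials in the residuals, and correct the critical value. We then repeat the process. The main work is to show that each repetition gains a power of $n$, even if $p/n$ does not tend to zero.

For fixed $p$, low order refinements of the wild bootstrap have been studied by Liu (1988), Davidson and Flachaire (2008), Kline and Santos (2012) and Djogbenou, MacKinnon and Nielsen (2019). The idea of correcting a critical value repeatedly is classical. For i.i.d. data in fixed dimension, under Cramér's condition, it gives accuracy of any order [Hall (1983), Withers (1983), Beran (1987), Hall and Martin (1988)].

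For $p$ proportional to $n$, El Karoui and Purdom (2018) document failures of the usual bootstrap methods. Cattaneo, Jansson and Newey (2018) and Dobriban and Su (2018) obtain valid heteroscedastic inference from the variance estimator of Hartley, Rao and Kiefer (1969), which we also use. For other approaches see Kline, Saggio and Sølvsten (2020), Jochmans (2022), Chen (2026) and, with Gaussian errors, Liang and Ma (2026). Tests of many restrictions are treated by Anatolyev and Sølvsten (2023) and Kolesár, Min, Wang and Zhang (2026). This literature concerns first order validity, in part for designs that we exclude. We know of no earlier result giving accuracy of arbitrary order in this regime.

Our proofs iterate Stein's equation, as in Barbour (1986). Statistics whose expectation vanishes because of a mean constraint were studied by Hoeffding (1977). The lower bound quantifies the argument of Bahadur and Savage (1956). For related uniform coverage bounds see Hall and Jing (1995).

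Our results concern coverage and level, not the estimation of a distribution function. They are asymptotic, and we make no claim about the corrections in small samples.

Section 2 treats linear contrasts, Section 3 gives the lower bound, and Section 4 treats F-tests. Section 5 contains all proofs.

## 2. Accurate critical values for linear contrasts

Let $\theta=c^T\beta$, with $c$ scaled so that $a=\mathbf X(\mathbf X^T\mathbf X)^{-1}c$ is a unit vector. The least squares estimator is $\hat\theta=a^T\mathbf Y$. Denote entrywise products by $\circ$ and the maximal absolute row sum of a matrix by $\|\cdot\|_\infty$. We assume that $N=(M\circ M)^{-1}$ exists and that, for a fixed $\delta>0$,

$$\max_{i\ne j}|M_{ij}|=O(n^{-\delta}), \tag{2.1}$$

$$\|N\|_\infty\le n^{o(1)}, \tag{2.2}$$

$$\max_i|a_i|\le n^{-1/2+o(1)}. \tag{2.3}$$

Put

$$\hat\sigma_i^2=\sum_jN_{ij}\hat\varepsilon_j^2,\qquad \hat\sigma^2=\sum_ia_i^2\hat\sigma_i^2 .$$

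Then $E\hat\sigma_i^2=E\varepsilon_i^2$. A nonpositive value of $\hat\sigma^2$ is replaced by 1. Fix $0<\alpha<1$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**THEOREM 1.** *Assume (2.1)–(2.3). Let $\tau\to0$ with $\tau\ge n^{-o(1)}$, and let $\xi$ be standard normal and independent of the data. There are functions $\Delta=\Delta_n(\hat\varepsilon)$, not depending on $q$ or $B$, such that for all $q>2$ and $B\ge1$,*

$$\Big|P\big(\hat\theta-\hat\sigma(z_\alpha+\Delta+\tau\xi)>\theta\big)-\alpha\Big|\le n^{1-q/2+o(1)}, \tag{2.4}$$

$$\Delta\to0,\qquad \hat\sigma^2/\operatorname{var}\hat\theta\to1\qquad(\textit{in probability}), \tag{2.5}$$

*uniformly over $\beta\in\mathbf R^p$ and over errors satisfying (1.2).*

By (2.5), the bound is asymptotically equivalent to the normal bound with known variance. No Cramér condition is imposed, so lattice errors are allowed. The term $\tau\xi$ supplies the smoothing. It can be dropped when the errors are smooth themselves.

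**THEOREM 2.** *Assume (2.1)–(2.3), and fix $q>2$ and $\eta>0$. There are an integer $J=J(q,\eta,\delta)$ and functions $\Delta=\Delta_n(\hat\varepsilon)$ such that, for every $B\ge1$, (2.5) holds and*

$$P\big(\hat\theta-\hat\sigma(z_\alpha+\Delta)>\theta\big)=\alpha+O(n^{1-q/2+\eta}), \tag{2.6}$$

*uniformly over $\beta$ and over errors that satisfy (1.2) and have positive densities $f_i\in C^J$ with*

$$\int (f_i^{(j)})^2/f_i\le B,\qquad 1\le j\le J. \tag{2.7}$$

We now discuss the design conditions. Since $\sum_{j\neq i}M_{ij}^2=M_{ii}(1-M_{ii})$, the matrix $M\circ M$ is diagonally dominant, with $\|N\|_\infty\le9/2$, whenever all leverages $1-M_{ii}$ are at most $1/3$. Thus (2.1) and (2.2) hold for *every* design with maximal leverage $O(n^{-\delta})$. They also hold for many designs whose leverages do not vanish.

**THEOREM 3.** *Let $c$ be nonrandom up to scaling, and let $X_i=\Sigma^{1/2}X_i'$, with $\Sigma$ nonsingular and the $X_i'$ independent. Conditions (2.1)–(2.3) hold almost surely in each of the following cases.*

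*(a) $EX_i'X_i'^T=I$, the $X_i'$ are uniformly sub-Gaussian, and $p\le\gamma_0n$, where $\gamma_0>0$ depends only on the sub-Gaussian constant.*

*(b) $X_i'\sim N(0,\lambda_i^2I)$, with the $\lambda_i$ bounded away from 0 and $\infty$, and $p\le\gamma n$ for an arbitrary fixed $\gamma<1$.*

Condition (2.1) excludes layouts with a separate parameter for each cell of bounded size. We do not know whether (1.4) is attainable for all designs that satisfy only (2.2) and (2.3).

## 3. Optimality of the rate

A bound that equals $+\infty$ with probability $\alpha$ and $-\infty$ otherwise has exact coverage. We exclude such procedures by requiring the bound to be within a fixed number of standard errors of $\hat\theta$ at least half of the time when the errors are normal.

**THEOREM 4.** *Fix $q>2$ and $r_0>0$, and consider any design and contrast. Let $\underline\theta$ be a possibly randomized function of $\mathbf Y$ such that, for standard normal errors and every $\beta$,*

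$$P(|\underline\theta-\hat\theta|\le r_0)\ge1/2. \tag{3.1}$$

*Then there are a parameter $\beta$ and independent errors for which*

$$|P(\underline\theta>\theta)-\alpha|\ge c_0\,\frac{n^{(1-q)/2}}{\max_i|a_i|}, \tag{3.2}$$

*where $c_0>0$ depends only on $q$ and $r_0$. Each error is the sum of a standard normal variable and an independent centered variable with $q$th absolute moment at most 2.*

These errors satisfy (1.2) and (2.7) for sufficiently large $B$, because a location mixture of standard normal densities has $\int(f^{(j)})^2/f\le j!$. By (2.5), the bounds of Section 2 satisfy (3.1) for large $n$, with $r_0=|z_\alpha|+1$. Hence, under (2.1)–(2.3) and for such $B$, the minimax coverage error is (1.4).

TABLE 1
*Accuracy for studentized contrasts*

| Procedure | Error | Status |
|---|---|---|
| Bootstrap of pairs | $p/n$ | Heuristic rate for the distribution function, $p^{1+\delta}/n\to0$ [Mammen (1993)] |
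| Wild bootstrap | $n^{-1}+pn^{-3/2}$ | As above |
| Theorem 1 | $n^{1-q/2+o(1)}$ | Upper bound for coverage error, under (1.2) and (2.1)–(2.3) |
| Any bound with (3.1) | $n^{1-q/2-o(1)}$ | Worst-case lower bound, under (2.3) |

Optimality is asserted only for one-sided coverage. Two-sided procedures may benefit from cancellation between their tails.

## 4. Accurate F-tests

Consider the hypothesis $\beta\in\mathbf H_0$, where $\mathbf H_0$ is a subspace of $\mathbf R^p$ of codimension $\ell$. Let $\Pi$ be the projection onto the orthogonal complement of $\mathbf X\mathbf H_0$ in the column space of $\mathbf X$. For random designs, Mammen (1993) proved consistency of bootstrap F-tests under conditions that include $p\sqrt\ell/n\to0$. We allow both $p$ and $\ell$ to be proportional to $n$.

Center the numerator of the F statistic by an unbiased estimate of its null mean:

$$\|\Pi\mathbf Y\|^2-\sum_i\Pi_{ii}\hat\sigma_i^2=\mathbf Y^TA\mathbf Y,\qquad A=\Pi-M\operatorname{diag}\big(N(\Pi_{ii})_{i\le n}\big)M .$$

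The matrix $A$ has zero diagonal and annihilates $\mathbf X\mathbf H_0$. Define

$$T_F=\mathbf Y^TA\mathbf Y\Big/\Big(2\sum_{i\ne j}A_{ij}^2\hat\sigma_i^2\hat\sigma_j^2\Big)^{1/2},$$

where a nonpositive variance estimate is again replaced by 1.

**THEOREM 5.** *Assume (2.1), (2.2), $\ell\ge n^\delta$ and*

$$\max_{i,j}|A_{ij}|\le \sqrt\ell\; n^{-1+o(1)}. \tag{4.1}$$

*Let $\tau$ and $\xi$ be as in Theorem 1. There are functions $\Delta=\Delta_n(\hat\varepsilon)$ such that, for all $q>2$ and $B\ge1$, $\Delta\to0$ in probability and*

$$|P(T_F>z_\alpha+\Delta+\tau\xi)-\alpha|\le n^{1-q/2+o(1)}, \tag{4.2}$$

*uniformly over $\beta\in\mathbf H_0$ and over errors satisfying (1.2).*

*If the $X_i$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ nonsingular, $\limsup p/n<1$ and $\mathbf H_0$ is nonrandom, then (2.1), (2.2) and (4.1) hold almost surely.*

The law of $\hat\varepsilon$ does not depend on $\beta$. The critical value therefore converges to $z_\alpha$ under every alternative as well.

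## 5. Proofs

Theorems 1, 2 and 5 follow from one finite sample statement. Put $u_i=\varepsilon_i/\sqrt n$, $y=Mu$ and $s_i=\sum_jN_{ij}y_j^2$. Let $d\in\{1,2\}$, and let $w_S$ be weights indexed by the $d$-element subsets $S$ of $\{1,\dots,n\}$. Define

$$\zeta_S=w_S\prod_{i\in S}u_i,\qquad W=\sum_S\zeta_S,\qquad V=\sum_S\zeta_S^2,\qquad \hat V=\sum_Sw_S^2\prod_{i\in S}s_i .$$

Let $\hat\sigma=\hat V^{1/2}$ if $\hat V>0$, and $\hat\sigma=1$ otherwise. Throughout, $Z$ is standard normal with density $\varphi$.

**PROPOSITION.** *Fix an integer $K\ge4$, and put $\rho=n^{-1/K}$ and $\nu=n^{-2/K^2}$. There is an integer $H=H(K)$ with the following property. Let $\Lambda\ge2$, and suppose that*

$$|M_{ij}|\le\Lambda\rho\ \ (i\ne j),\qquad \|N\|_\infty\le\Lambda,\qquad |w_S|\le\Lambda,\qquad\sum_Sw_S^2=n^d. \tag{5.1}$$

*If $d=2$, suppose also that the symmetric matrix $(w_{\{i,j\}})$ with zero diagonal has operator norm at most $\Lambda n\rho$. Let $1/\Lambda\le\tau\le1$ and $|z|\le\Lambda$. Let $\Psi$ be smooth, with $|\Psi|\le\Lambda$, with $(1+|x|)^H|\Psi^{(j)}(x)|\le\Lambda$ for $1\le j\le H$, and with*

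$$\mu:=\tau^{-1}E\Psi'((Z-z)/\tau)\ge1/\Lambda .$$

*Then there is a function $\Delta$ of $y$ such that, for all independent $u_i$ with*

$$Eu_i=0,\qquad |u_i|\le\rho,\qquad 1/\Lambda\le nEu_i^2\le\Lambda, \tag{5.2}$$

*we have*

$$\Big|E\Psi\Big(\frac{W/\hat\sigma-z-\Delta}{\tau}\Big)-E\Psi\Big(\frac{Z-z}{\tau}\Big)\Big|\le\Lambda^Hn^{-K}, \tag{5.3}$$

$$E|\Delta|+E|\hat V-EV|\le\Lambda^H\nu,\qquad P(|\hat V-EV|>EV/2)\le\Lambda^Hn^{-K}. \tag{5.4}$$

We prove this through seven lemmas. The notation $x\lesssim x'$ means $x\le\Lambda^Cx'$, where $C$ depends only on $K$. The construction has a number of steps depending only on $K$. Thus all degrees, numbers of summands, and orders of derivatives and moments are bounded in terms of $K$, and $H$ is chosen at the end. No polynomial or function in the construction depends on the law of $u$.

Write $\|\cdot\|_k$ for the $L^k$ norm. Call a random variable *small* if its $L^k$ norm is $\lesssim\nu$ for each fixed $k$. Write $T\approx T'$ if $|ET-ET'|\lesssim n^{-K}$ uniformly under (5.2). Note that $n^{-1/4}\le\rho$ and $\rho^{1/2}\le\nu$.

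A polynomial $Q=\sum_\kappa Q_\kappa u^\kappa$, in multi-index notation, is *tame* if it has bounded degree and $|Q_\kappa|\lesssim1$. It has *order $r$* if it is tame and

$$\|Q\|_*:=\Big(\sum_\kappa Q_\kappa^2\,n^{-|\kappa|/2}\Big)^{1/2}\lesssim\rho^r.$$

A monomial has boundedly many factorizations. Hence products of tame polynomials are tame, and orders add under multiplication. We call $Q$ *reduced* if $Q=DQ$, with $D$ as in (1.5). Products of reduced polynomials are reduced.

**LEMMA 1.** *If $Q$ is tame, then $\|Q\|_k\lesssim1$. If $Q$ has order $r$, then $\|Q\|_k\lesssim\nu^r$.*

PROOF. By taking even powers, it suffices to bound $|EQ|$. Only reduced monomials contribute. Group them by their number $b$ of variables and by $\chi=|\kappa|-2b$. A group has $\lesssim n^b$ members, each with $|Eu^\kappa|\lesssim n^{-b}\rho^\chi$. The sum of its absolute coefficients is $\lesssim n^b$. By the Cauchy–Schwarz inequality this sum is also $\lesssim n^{b+\chi/4}\|Q\|_*$. So the group contributes

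$$\lesssim\rho^\chi\min(1,n^{\chi/4}\|Q\|_*)\le\min(1,\|Q\|_*^{4/K}).\qquad\square$$

A *multiple* of $Q$ is a polynomial of bounded degree of the form

$$P=\sum_{\kappa,\lambda}Q_\kappa\gamma_{\kappa\lambda}u^{\kappa+\lambda},\qquad|\gamma_{\kappa\lambda}|\lesssim1 .$$

It is *linked* if, in each nonzero term, either the supports of $\kappa$ and $\lambda$ meet or $\lambda$ has an entry of at least 3.

**LEMMA 2.** *Let $Q$ have order $r$.*

*(i) If $P$ is a multiple of $Q$, then $DP$ has order $r$. If $P$ is linked, then $DP$ has order $r+1$.*

*(ii) A tame reduced polynomial has order 0. It has order 1 if each of its monomials has an exponent of at least 3.*

*(iii) If $P$ is tame, then $D(QP)-DQ\cdot DP$ has order $r+1$.*

PROOF. Fix $\kappa$ and $l=|\lambda|$. If $u^{\kappa+\lambda}$ is reduced, then $\lambda$ involves at most $l/2$ indices outside the support of $\kappa$. In the linked case it involves at most $(l-1)/2$. There are therefore $\lesssim n^{l/2}$, respectively $\lesssim n^{(l-1)/2}$, choices of $\lambda$. This gives $\|DP\|_*\lesssim\|Q\|_*$, with an extra factor $n^{-1/4}$ in the linked case.

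Statement (ii) is the case $Q=1$. For (iii), pairs of monomials with disjoint supports contribute equally to $D(QP)$ and $DQ\cdot DP$, and all other pairs are linked. $\square$

Put $v_0=\Lambda^{-2}/4$, so that $EV\ge4v_0$. A smooth function $h(v)$ is *regular* if it and its derivatives are $\lesssim1$ in absolute value. A function $g(w,v)$ is regular if it has the same property and vanishes for $v\le v_0$. Let $\mathcal T_r$ consist of the formal sums of boundedly many terms $Q\,h(V)$, with $Q$ reduced of order $r$ and $h$ regular. Then $\mathcal T_r\mathcal T_0\subset\mathcal T_r$. By Lemma 1, members of $\mathcal T_r$ have $L^k$ norms $\lesssim\nu^r$.

We also put

$$W_i=\sum_{S\ni i}\zeta_S,\qquad V_i=\sum_{S\ni i}\zeta_S^2 .$$

The variables $W-W_i$ and $V-V_i$ do not involve $u_i$. Both $W_i$ and $V_i$ are $u_i$ times a tame polynomial, so

$$\|W_i\|_k+\|V_i\|_k\lesssim\rho. \tag{5.5}$$

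**LEMMA 3.** *Let $P$ be a multiple of a polynomial of order $r$, and let $h$ be regular. Then $P\,h(V)\approx DP\,h(V)+T$ for some $T\in\mathcal T_{r+1}$.*

PROOF. In each term of $P-DP$, choose an index $i$ with exponent 1. The product of this term and $h(V-V_i)$ has mean zero. We may therefore replace $h(V)$ by

$$h(V)-h(V-V_i)=-\sum_{1\le j<k}\frac{(-V_i)^j}{j!}h^{(j)}(V)+\text{remainder}.$$

There are polynomially many terms. By (5.5), their remainders total $\lesssim n^{-K}$ in $L^1$ if $k$ is large enough.

Every monomial of $V_i^j$ has even exponents and contains $u_i^2$. Thus the new polynomials are linked multiples, and each of their terms has fewer exponents equal to 1 than the term from which it arose. Repeat the procedure until no such exponent is left, and apply Lemma 2(i). $\square$

To remove the dependence on $W$ we use graphs. A *graph* $G$ has edges that are $d$-element sets of vertices, and edges may be repeated. Some vertices are designated as roots, and only roots may be isolated. Given distinct indices $I$ for the roots, put

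$$\Gamma_G^I=\sum_\pi\ \prod_{\text{edges }e}\zeta_{\pi(e)}.$$

The sum is over injective labelings $\pi$ of the vertices by $\{1,\dots,n\}$ that give the roots the labels $I$. This polynomial is tame. If there are no roots we write $\Gamma_G$. Call $G$ *admissible* if no component without a root consists of a single edge or of two copies of one edge.

**LEMMA 4.** *If $G$ is admissible and has $m$ edges, then $\|\Gamma_G^I\|_k\lesssim\rho^{m/5}$.*

PROOF. The $k$th power of $\Gamma_G^I$ is a sum over graphs obtained by gluing $k$ copies of $G$ at the roots and at some other vertices. Each copy stays injectively embedded, so these graphs are admissible. It therefore suffices to bound $|E\Gamma_G^I|$.

The expectation of a term factors over the vertices. A root of degree $j$ contributes at most $\rho^j$. A nonroot contributes 0 if $j=1$, and $\lesssim\rho^{j-2}/n$ otherwise. So we may assume that all nonroots have degree at least 2. Then $|E\Gamma_G^I|\lesssim\rho^\chi$, where

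$$\chi=\sum_{\text{roots}}\text{degree}+\sum_{\text{nonroots}}(\text{degree}-2).$$

At most $3\chi$ edges meet a root or a vertex of degree at least 3. For $d=1$ these are all the edges, and the proof is complete.

For $d=2$, the remaining edges join nonroots of degree 2. By admissibility none of them is repeated, so they form paths and cycles. Choose greedily at least a fifth of them, so that no two chosen edges meet or are joined by an edge.

To remove the injectivity constraint, assign to each index outside $I$ an independent, uniformly chosen nonroot. Allow each nonroot to use only the indices assigned to it. Averaging over assignments gives the injective sum, up to a constant factor.

Now fix the assignment and the labels of all vertices off the chosen edges. The sum factors over the chosen edges into bilinear forms $\sum_{i\ne j}x_iw_{\{i,j\}}x_j'$ with $|x_i|,|x_j'|\lesssim1/n$. By the operator norm assumption, each is $\lesssim\rho$. The resulting exponent of $\rho$ is at least $\chi+(m-3\chi)/5\ge m/5$. $\square$

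For regular $g$ and $v>0$, define

$$\bar g(v)=Eg(\sqrt v Z,v),\qquad f(w,v)=\int_0^1Eg_w\big(tw+\sqrt{v(1-t^2)}\,Z,\ v\big)\,dt,$$

where a subscript denotes a partial derivative. Extended by zero, both functions are regular. This is the Ornstein–Uhlenbeck solution of Stein's equation

$$g=\bar g+wf-vf_w. \tag{5.6}$$

**LEMMA 5.** *There is a linear map $g\mapsto\mathcal Mg\in\mathcal T_0$ on regular functions such that $\mathcal Mg-\bar g(V)$ is small and $\mathcal M(hg)=h(V)\mathcal Mg$ for regular $h(v)$. For every $Q$ of order $r$ there is $T\in\mathcal T_{r+1}$ with*

$$Q\,g(W,V)\approx DQ\cdot\mathcal Mg+T. \tag{5.7}$$

PROOF. Fix a monomial $u^\kappa$ of $Q$ and let $I$ be its support. Consider a term $u^\kappa\Gamma_G^Ig(W,V)$ with $G$ admissible. Initially $G$ has no edges. Insert (5.6) and set aside $u^\kappa\Gamma_G^I\bar g(V)$. In the other two terms, expand $W=\sum\zeta_S$ and $V=\sum\zeta_S^2$. This adds a single or a double edge $S$. If $S$ meets a vertex of $G$, the new graph is admissible.

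Suppose that $S$ meets no vertex of $G$, and consider the term containing $\zeta_Sf(W,V)$. Choose $i\in S$, averaging over the $d$ choices. The polynomial factor is linear in $u_i$. Hence we may subtract $f(W-W_i,V-V_i)$ from $f(W,V)$ without changing the expectation. Taylor's formula replaces the difference by

$$-\sum_{1\le j+l<k}\frac{(-W_i)^j(-V_i)^l}{j!\,l!}\,\partial_w^j\partial_v^lf(W,V).$$

By (5.5), the remainders, summed over all labelings and all $\kappa$, are $\lesssim n^{-K}$ in $L^1$ for large $k$.

Expanding $W_i^jV_i^l$ attaches further edges at $i$. The only inadmissible graph comes from $j=1$, $l=0$ and a second copy of $S$. It contributes $\zeta_S^2f_w$, which cancels the corresponding term of $-Vf_w$.

All surviving graphs are thus admissible and have more edges than $G$. Repeat the step until every term not set aside has so many edges that Lemma 4 makes its sum over $\kappa$ negligible. Take this edge threshold and all Taylor orders larger than $m_0=5K^2$. We obtain

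$$Q\,g(W,V)\approx\sum_G\Big(\sum_\kappa Q_\kappa u^\kappa\Gamma_G^{I}\Big)h_G(V),$$

with boundedly many $G$ and regular $h_G$. The inner sum runs over those $\kappa$ whose support has as many elements as $G$ has roots. It is a multiple of $Q$. By Lemma 3 we may apply $D$ to it, at the cost of a member of $\mathcal T_{r+1}$.

If an edge meets a root or some degree is at least 3, the multiple is linked and the term lies in $\mathcal T_{r+1}$. Otherwise, if some degree is 1, the term is removed by $D$. In the remaining graphs the edges form disjoint cycles of length at least 3 that avoid the roots. For $d=1$ only the edgeless graph remains.

For each remaining $G$, discard the roots. The reduced inner sum differs from $DQ\cdot\Gamma_G$ by a linked reduced multiple of $Q$. If $G$ has at least $m_0$ edges, then $DQ\cdot\Gamma_Gh_G(V)\approx0$ by Lemmas 1 and 4. If it has fewer, $h_G$ depends neither on the roots nor on the truncation orders. So (5.7) holds with

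$$\mathcal Mg=\bar g(V)+\sum_G\Gamma_Gh_G(V),$$

where the sum is over the nonempty unions of such cycles with fewer than $m_0$ edges.

This sum lies in $\mathcal T_0$ by Lemma 2(ii), and it is small by Lemma 4. A derivative in $v$ always creates a vertex of degree at least 3. The functions $h_G$ in the sum therefore arise from $g$ only through $\partial_w$, $g\mapsto f$ and $g\mapsto\bar g$. All three operations commute with multiplication by $h(v)$. $\square$

We next pass from errors to residuals. For a reduced polynomial $Q$, define $\hat Q$ by replacing, in each monomial, the full power of each variable as follows:

$$u_i^2\mapsto s_i,\qquad u_i^m\mapsto(y_i/M_{ii})^m\quad(m\ge3).$$

This agrees with the definition of $\hat V$. For $T=\sum Q\,h(V)\in\mathcal T_0$, put $\hat T=\sum\hat Q\,h(\hat V)$. This is a function of $y$.

**LEMMA 6.** *(i) If $Q$ is reduced of order $r$, then $\hat Q$ has order $r$ and $D\hat Q-Q$ has order $r+1$.*

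*(ii) The variables $V-EV$ and $\hat V-V$ are small, and so is $\hat T-T$ for every $T\in\mathcal T_0$.*

PROOF. Since $N$ is symmetric, its operator norm is at most $\Lambda$. Hence $M_{ii}^2\ge1/\Lambda$. From $(M\circ M)N=I$ and (5.1) we get $|N_{ij}|\lesssim\rho^2$ for $i\ne j$. Together with $\sum_jM_{ij}^2\le1$, this gives

$$\sum_{j\ne i}N_{ij}^2\lesssim\rho^2,\qquad \sum_jM_{ij}^2M_{i'j}^2\lesssim\rho^2\quad(i\ne i'). \tag{5.8}$$

(i) It suffices to treat

$$Q=\sum_{i_1,\dots,i_b}x(i_1,\dots,i_b)\prod_lu_{i_l}^{m_l},\qquad m_l\ge2,$$

where $x$ vanishes unless the indices are distinct. Let $|\cdot|_2$ denote the Euclidean norm of an array. Put $N_2=N$ and $N_m=\operatorname{diag}(M_{ii}^{-m})$ for $m\ge3$. Let $\tilde x=(N_{m_1}\otimes\dots\otimes N_{m_b})x$. Its entries are $\lesssim1$, and $|\tilde x|_2\lesssim|x|_2$. Moreover,

$$|\tilde x\,1_{\{i_l=i_{l'}\}}|_2\lesssim\rho|x|_2\qquad(l\ne l'). \tag{5.9}$$

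To see this, split the $l$th and $l'$th matrices into diagonal and off-diagonal parts. The two diagonal parts together contribute nothing on $\{i_l=i_{l'}\}$. For the other terms, apply the Cauchy–Schwarz inequality to an off-diagonal row and use (5.8).

As a polynomial in $u$, $\hat Q$ has the coefficient array

$$\hat x(\mathbf j_1,\dots,\mathbf j_b)=\sum_{i_1,\dots,i_b}\tilde x(i_1,\dots,i_b)\prod_l\prod_{j\in\mathbf j_l}M_{i_lj}, \tag{5.10}$$

where the block $\mathbf j_l$ is an $m_l$-tuple of indices. Since $\sum_i|M_{ij}M_{ij'}|\le1$, its entries are $\lesssim1$. A map of the form (5.10) is a Euclidean contraction whenever all blocks are nonempty, because it is a diagonal embedding followed by a tensor power of $M$. So $\hat Q$ has order $r$.

The operator $D$ retains the tuples in which every value is repeated. These are of three kinds.

First, the blocks may be constant, with distinct values. On these tuples $\hat x$ agrees with $\big(\bigotimes_lM^{\circ m_l}N_{m_l}\big)x$. For $m=2$ the factor is the identity. For $m\ge3$ it differs from the identity by a matrix with absolute row and column sums $\lesssim\rho$. These tuples therefore give $x$, up to an array of norm $\lesssim\rho|x|_2$.

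Second, two blocks $l\ne l'$ may share a value $j$. Fix one position in each, and apply the contraction property to the remaining positions. This is allowed because $m_l,m_{l'}\ge2$. By (5.8) and (5.9), the squared norm of this part is at most

$$\sum_{i_1,\dots,i_b}\tilde x(i_1,\dots,i_b)^2\sum_jM_{i_lj}^2M_{i_{l'}j}^2\lesssim\rho^2|x|_2^2 .$$

Third, some block may be nonconstant, with all its values repeated within the block. Restrict the matrix $(\mathbf j,i)\mapsto\prod_{j\in\mathbf j}M_{ij}$ to such blocks. Its absolute row sums are $\lesssim\rho^2$ by (5.8), and its absolute column sums are $\lesssim1$. Its operator norm is thus $\lesssim\rho$. This proves (i).

(ii) Let $x$ be a vector with entries $\lesssim1$. Then $\sum_ix_i(s_i-u_i^2)=u^TA_xu$, where

$$A_x=M\operatorname{diag}(Nx)M-\operatorname{diag}(x)$$

has zero diagonal and operator norm $\lesssim1$. The decoupling inequality [Vershynin (2018), Theorem 6.1.1] gives $\|u^TA_xu\|_k\le4\|u^TA_xu'\|_k$ for an independent copy $u'$. Apply Hoeffding's inequality given $u'$, and then Lemma 1 to the tame polynomial $|u'|_2^2$. This yields $\|u^TA_xu\|_k\lesssim\rho$. Symmetrization gives in the same way

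$$\Big\|\sum_ix_i(u_i^2-Eu_i^2)\Big\|_k\lesssim\Big\|\big(\textstyle\sum_iu_i^4\big)^{1/2}\Big\|_k\lesssim\rho .$$

Now let $Q$ be tame and reduced. Its monomials with an exponent of at least 3 form a polynomial of order 1. Both this polynomial and its image under the hat map are small, by (i) and Lemma 1.

The rest of $Q$ is a sum of multilinear forms in $(u_i^2)$. Replace their arguments by $(s_i)$ one at a time. Since $\sum|s_i|\lesssim|u|_2^2$, each difference is $\lesssim$ a power of $|u|_2$ times the maximum of polynomially many variables $|u^TA_xu|$. A sufficiently high moment shows that this maximum has $L^k$ norm $\lesssim\rho^{1/2}$. Hence $\hat Q-Q$ is small, and in particular so is $\hat V-V$.

Replacing the arguments by $(Eu_i^2)$ shows that $V-EV$ is small. The claim for $\hat T-T$ follows because regular functions are Lipschitz. $\square$

**LEMMA 7.** *Let $T_1\in\mathcal T_r$ and $T_2,\dots,T_j\in\mathcal T_0$, and let $g$ be regular. There is $T\in\mathcal T_{r+1}$ with*

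$$\hat T_1\cdots\hat T_j\,g(W,\hat V)\approx T_1\cdots T_j\,\mathcal Mg+T .$$

PROOF. By linearity, take $T_l=Q_lh_l(V)$. Put $h=\prod h_l$ and $R=\hat V-V$. Since $R$ is small, Taylor's formula replaces the left side by

$$\sum_{l<k}\frac1{l!}\hat Q_1\cdots\hat Q_jR^l\ \partial_v^l(hg)(W,V)$$

with negligible error, for large $k$. By Lemma 6(i), $R$ has order 0 and $DR$ has order 1. By Lemmas 2(iii) and 6(i), up to a reduced polynomial of order $r+1$, the polynomial $D(\hat Q_1\cdots\hat Q_jR^l)$ equals $Q_1\cdots Q_j$ for $l=0$ and vanishes for $l\ge1$. Now apply Lemma 5 and use $\mathcal M(hg)=h(V)\mathcal Mg$. $\square$

PROOF OF THE PROPOSITION. Put $L=K^3$, so that $\nu^L\le n^{-K}$. The assertions about $\hat V$ in (5.4) follow from Lemma 6(ii) and Markov's inequality.

Choose a regular function $\omega$ that vanishes for $v\le v_0$ and equals 1 for $v\ge2v_0$. Then $\omega(V)-1$ is small. For $C\in\mathcal T_0$ put

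$$\psi(C)=\omega(\hat V)\,\Psi\big((W/\hat\sigma-z-\hat C)/\tau\big).$$

If $C$ is small, so is $\hat C$, and Taylor's formula gives

$$\psi(C)\approx\sum_{j<L}\hat C^jg_j(W,\hat V),\qquad g_j(w,v)=\frac{\omega(v)}{j!(-\tau)^j}\Psi^{(j)}\Big(\frac{w/\sqrt v-z}{\tau}\Big). \tag{5.11}$$

The $g_j$ are regular. Moreover $\bar g_0=\alpha'\omega$ and $\bar g_1=-\mu\omega$, where $\alpha'=E\Psi((Z-z)/\tau)$. Define $\Theta(x)=\sum_{j<L}x^j\mathcal Mg_j$, a polynomial with coefficients in $\mathcal T_0$.

We show by induction on $r$ that there are small $C\in\mathcal T_0$ and small $T_r\in\mathcal T_r$ with

$$\psi(C)\approx\alpha'+T_r. \tag{5.12}$$

For $r=0$, take $C=0$ and apply Lemma 7 with the single factor 1.

Suppose that (5.12) holds for $r$. Starting from $x_0=0$, put

$$R_m=\Theta(C+x_m)-\Theta(C)+T_r,\qquad x_{m+1}=x_m+R_m/\mu .$$

The divided difference of $\Theta$ at two small members of $\mathcal T_0$ equals $-\mu$ plus a small member of $\mathcal T_0$. Inductively, $R_{m+1}$ is therefore $R_m$ times a small member of $\mathcal T_0$, and every $x_m$ is a small member of $\mathcal T_r$. In particular $R_L\approx0$.

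Let $C'=x_L$. When (5.11) is used to expand $\psi(C+C')-\psi(C)$, every term contains a factor $\hat C'$. By Lemma 7 there is $T_{r+1}\in\mathcal T_{r+1}$ such that

$$\psi(C+C')-\psi(C)\approx\Theta(C+C')-\Theta(C)+T_{r+1}\approx-T_r+T_{r+1}.$$

Since $T_{r+1}$ is small by Lemma 1, this completes the induction.

For $r=L$ we have $T_r\approx0$. Take $\Delta=\hat C$, which is small. Removing the factor $\omega(\hat V)$ changes the expectation by $\lesssim n^{-K}$. This proves (5.3) and (5.4). $\square$

PROOF OF THEOREM 1. We first reduce to bounded errors. Put $b=n^{1/2-1/K}$, $\varepsilon_i'=\varepsilon_i1\{|\varepsilon_i|\le b\}$ and $m_i=E\varepsilon_i'$. Then $|m_i|\le Bb^{1-q}$. Independently, with probability $|m_i|/(b+|m_i|)$, replace $\varepsilon_i'$ by $-b\operatorname{sign}m_i$.

The resulting errors are independent, centered and bounded by $b$. Their variances differ from the original ones by $O(b^{2-q})=o(1)$. They coincide with the original errors outside an event of probability at most

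$$2Bnb^{-q}=2Bn^{1-q/2+q/K}. \tag{5.13}$$

Apply the Proposition to these errors, with $d=1$, $w_i=\sqrt n\,a_i$, $\Psi=\Phi$ and $z=z_\alpha\sqrt{1+\tau^2}$. Then $E\Psi((Z-z)/\tau)=\alpha$ and $\mu=\varphi(z_\alpha)/\sqrt{1+\tau^2}$. For a suitable sequence $\Lambda=n^{o(1)}$ tending to infinity, the assumptions hold for each fixed $K\ge\max(4,1/\delta)$ and all large $n$.

Let $K=K_n\to\infty$ so slowly that the assumptions on the design and on $\Psi$ continue to hold and $\Lambda^{H(K)}\le n^{1/K^2}$. This choice does not involve $q$ or $B$. The first expectation in (5.3) is $P(W/\hat\sigma>z+\Delta+\tau\xi)$. Absorb $z-z_\alpha$ into $\Delta$. Then (5.3) and (5.13) give (2.4). Since $\Lambda^H\nu\le n^{-1/K^2}\le1/\Lambda\to0$, (5.4) gives (2.5). $\square$

PROOF OF THEOREM 2. Fix $K\ge\max(4,1/\delta,q,q/\eta)$. Put

$$\Lambda=n^{1/(HK^2)},\qquad \tau=1/\Lambda,\qquad J=HK^3,\qquad z=z_\alpha,$$

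so that $\tau^J=n^{-K}$. Choose $\Psi$ with $\Psi(-\infty)=0$ whose derivative is smooth, is supported in $[-1,1]$, integrates to 1, and has vanishing moments of orders $1,\dots,J-1$. Then $\mu\to\varphi(z)$ and $E\Psi((Z-z)/\tau)=\alpha+O(n^{-K})$.

The Proposition and (5.13) give (2.5) and, for the original errors,

$$E\Psi((W/\hat\sigma-z-\Delta)/\tau)=\alpha+O(n^{1-q/2+\eta}),\qquad P(\hat\sigma^2>3B)=O(n^{1-q/2+\eta}).$$

It remains to replace $\Psi$ by an indicator. Let $f=\prod f_i$, and write $\varepsilon=\varepsilon_\perp+wa$ with $\varepsilon_\perp\perp a$. Since $Ma=0$, both $\hat\sigma$ and $x=\hat\sigma(z+\Delta)$ depend only on $\varepsilon_\perp$. For fixed $\varepsilon_\perp$, let $f_\perp(w)=f(\varepsilon_\perp+wa)$ and $F(x)=\int_x^\infty f_\perp$. Then

$$\int f_\perp(w)\Psi\Big(\frac{w-x}{\tau\hat\sigma}\Big)dw=\int F(x+\tau\hat\sigma t)\Psi'(t)\,dt=F(x)+O\Big((\tau\hat\sigma)^J\int|f_\perp^{(J)}|\Big).$$

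On $\{\hat\sigma^2\le3B\}$ the total error is thus $O(n^{-K})\int|\partial_a^Jf|$. Now

$$\frac{\partial_a^Jf}{f}=\sum_{|\kappa|=J}\frac{J!}{\kappa!}\,a^\kappa\prod_i\frac{f_i^{(\kappa_i)}}{f_i}(\varepsilon_i).$$

By (2.7), factors with $\kappa_i\ge1$ have mean zero and second moment at most $B$. Terms with different supports are therefore orthogonal, and boundedly many terms share a support. The second moment of the sum is $O(\sum_\kappa a^{2\kappa})=O(1)$. Hence $\int|\partial_a^Jf|=O(1)$, and (2.6) follows. $\square$

PROOF OF THEOREM 3. We may take $\Sigma=I$. We use two standard facts.

- Consider an $m\times p$ matrix with independent isotropic sub-Gaussian rows. Its singular values lie within $C\sqrt p+t$ of $\sqrt m$ with probability at least $1-2e^{-c't^2}$. For standard normal rows one may take $C=1$ [Vershynin (2012), Theorem 5.39 and Corollary 5.35].
- A function of a Haar matrix in $SO(n)$ with Frobenius Lipschitz constant $l$ deviates from its mean by more than $t$ with probability at most $2e^{-c'nt^2/l^2}$ [Meckes (2019), Chapter 5].

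All bounds below fail with probability $O(n^{-2})$, so the Borel–Cantelli lemma applies.

Let $S=\mathbf X^T\mathbf X$ and $S_i=S-X_iX_i^T$. In both cases, all eigenvalues of these matrices are of exact order $n$. By the Sherman–Morrison formula, for $i\ne j$,

$$|M_{ij}|\le|X_i^TS_i^{-1}X_j|,\qquad |c^TS^{-1}X_i|\le|c^TS_i^{-1}X_i| .$$

Since $X_j^TS_i^{-1}X_j\le1$, we have $|S_i^{-1}X_j|_2=O(n^{-1/2})$. As $X_i$ is sub-Gaussian and independent of $(S_i,X_j)$, it follows that

$$\max_{i\ne j}|M_{ij}|+\max_i|a_i|=O\big(\sqrt{\log n/n}\big). \tag{5.14}$$

It remains to prove (2.2). In case (a), a net argument gives $\max|X_i|_2^2\le C(p+\log n)$. For small $\gamma_0$ all leverages are then at most $1/3$, and diagonal dominance applies.

In case (b), first let all $\lambda_i=1$. Then $M$ is a uniformly distributed projection and $\min M_{ii}\ge1-\gamma-o(1)$. For a unit vector $x$ put

$$F_x=\|M\operatorname{diag}(x)M\|_F=\big(x^T(M\circ M)x\big)^{1/2}.$$

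Exchangeability gives $EF_x^2\ge EM_{11}^2-EM_{12}^2\ge(1-\gamma)^2-o(1)$. The function $F_x$ is $2\max|x_i|$-Lipschitz in the underlying Haar matrix and 1-Lipschitz in $x$. If $\max|x_i|\le n^{-1/4}$, a fixed deviation has probability at most $2\exp(-c'n^{3/2})$. A net of size $C^n$ therefore shows that $F_x^2>(1-\gamma)^2/2$ simultaneously for all such $x$.

Suppose that $M\circ M$ had a unit eigenvector $x$ with eigenvalue at most $(1-\gamma)^2/2$. The eigenvalue equation and (5.14) would give $\max|x_i|=O(\log n/\sqrt n)$, a contradiction.

For general $\lambda_i$, let $\Omega=\operatorname{diag}(\lambda_i^{-1})$, and let the columns of $U$ be an orthonormal basis of the residual space of the unscaled design. Then $\Omega U(U^T\Omega^2U)^{-1/2}$ is such a basis for the scaled design, so

$$F_x\ge\|\Omega\|^{-2}\|U^T\Omega^2\operatorname{diag}(x)U\|_F .$$

Thus the smallest eigenvalue of $M\circ M$ is again bounded below, and so is each $M_{ii}^2$. Finally, let $x=Nx'$ with $\max|x_i'|\le1$. Then $\sum|x_j|=O(n)$, and (5.14) gives

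$$M_{ii}^2|x_i|\le1+\max_{j\ne i}M_{ij}^2\sum_j|x_j|=O(\log n).$$

Hence $\|N\|_\infty=O(\log n)$. $\square$

PROOF OF THEOREM 4. Consider the mean vectors $\theta a$, which lie in the model and have contrast $\theta$. Under standard normal errors, $w=\hat\theta$ is $N(\theta,1)$. It is independent of $\mathbf Y-wa$, whose law does not involve $\theta$. Regard the bound as a random function $\underline\theta(w)$, and put $\pi(\theta,\theta_0)=P_\theta(\underline\theta>\theta_0)$.

As $l\to\infty$, Fubini's theorem gives

$$\begin{aligned}\int_0^l\partial_\theta\pi(\theta,\theta_0)\big|_{\theta=\theta_0}\,d\theta_0
&=\int_0^l\!\int_{\mathbf R}(w-\theta_0)\varphi(w-\theta_0)P(\underline\theta(w)>\theta_0)\,d\theta_0\,dw+O(1)\\
&=\int_0^lE\varphi(w-\underline\theta(w))\,dw+O(1).\end{aligned}$$

Integrating (3.1) in the same way gives $\int_0^lP(|w-\underline\theta(w)|\le r_0)\,dw\ge l/2-O(1)$. So for some $\theta_0$ the derivative is at least $s=\varphi(r_0)/3$. Since $|\partial_\theta^2\pi|\le\int|\varphi''|\le1$,

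$$\pi(\theta_0+t,\theta_0)-\pi(\theta_0,\theta_0)\ge st/2,\qquad0<t\le s. \tag{5.15}$$

Put $b=4\sqrt n/s$ and $t=b^{1-q}/\max|a_i|$. Then $t\le\sqrt n/b=s/4$. Add to the $i$th normal error an independent variable that equals $-b\operatorname{sign}a_i$ with probability $t|a_i|/(b+t|a_i|)$ and equals $ta_i$ otherwise. This variable is centered, and its $q$th absolute moment is at most $1+t|a_i|b^{q-1}\le2$.

With these errors and mean $\theta_0a$, the law of $\mathbf Y$ is within $t\sum|a_i|/b\le st/4$ of $N((\theta_0+t)a,I)$ in total variation. By (5.15), the noncoverage probabilities at $\theta_0$ under the normal errors and under the new errors differ by at least $st/4$. One of them differs from $\alpha$ by at least $st/8$, which is (3.2). $\square$

PROOF OF THEOREM 5. Since $\Pi M=0$, we have $\|A\|_F^2\ge\ell$. The operator norm of $A$ is at most $1+\|N\|_\infty$. Take $d=2$ and

$$w_{\{i,j\}}=\sqrt2\,nA_{ij}/\|A\|_F .$$

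Then $\sum w_S^2=n^2$, and $|w_S|\le n^{o(1)}$ by (4.1). The operator norm of the weight matrix is at most $n^{1-\delta/2+o(1)}$. Under the hypothesis, $T_F=W/\hat\sigma$ whenever $\hat V>0$, and (5.4) controls the complementary event. The proof of Theorem 1, with $K\ge\max(4,2/\delta)$, now gives (4.2) and $\Delta\to0$.

For Gaussian designs, (2.1) and (2.2) were proved in Theorem 3. Each of $\Pi$ and $M$ is a uniformly distributed projection. For such a projection of rank $m$, the quadratic form at a fixed unit vector has a beta distribution. It differs from $m/n$ by $O(\sqrt m\log n/n)$, except with probability $O(n^{-4})$. By polarization, all entries of

$$A'=\Pi-\frac{\ell}{n-p}M$$

are almost surely $O(\sqrt\ell\log n/n)$. Since $N(M_{ii})_{i\le n}=(1,\dots,1)^T$, we have

$$A=A'-M\operatorname{diag}\big(N(A'_{ii})_{i\le n}\big)M .$$

Thus $\max|A_{ij}|\le(1+\|N\|_\infty)\max|A'_{ij}|$, which proves (4.1). $\square$

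## REFERENCES

ANATOLYEV, S. and SØLVSTEN, M. (2023). Testing many restrictions under heteroskedasticity. *J. Econometrics* **236** 105473.

BAHADUR, R. R. and SAVAGE, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

BARBOUR, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Related Fields* **72** 289–303.

BERAN, R. (1987). Prepivoting to reduce level error of confidence sets. *Biometrika* **74** 457–468.

CATTANEO, M. D., JANSSON, M. and NEWEY, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *J. Amer. Statist. Assoc.* **113** 1350–1361.

CHEN, Y. (2026). Robust variance estimation in linear regression: A projection-geometry perspective. arXiv:2609.01804.

DAVIDSON, R. and FLACHAIRE, E. (2008). The wild bootstrap, tamed at last. *J. Econometrics* **146** 162–169.

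DJOGBENOU, A. A., MACKINNON, J. G. and NIELSEN, M. Ø. (2019). Asymptotic theory and wild bootstrap inference with clustered errors. *J. Econometrics* **212** 393–412.

DOBRIBAN, E. and SU, W. J. (2018). Robust inference under heteroskedasticity via the Hadamard estimator. arXiv:1807.00347.

EL KAROUI, N. and PURDOM, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* **19**(5) 1–66.

HALL, P. (1983). Inverting an Edgeworth expansion. *Ann. Statist.* **11** 569–576.

HALL, P. and JING, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Ann. Statist.* **23** 363–375.

HALL, P. and MARTIN, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* **75** 661–671.

HARTLEY, H. O., RAO, J. N. K. and KIEFER, G. (1969). Variance estimation with one unit per stratum. *J. Amer. Statist. Assoc.* **64** 841–851.

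HOEFFDING, W. (1977). Some incomplete and boundedly complete families of distributions. *Ann. Statist.* **5** 278–291.

JOCHMANS, K. (2022). Heteroscedasticity-robust inference in linear regression models with many covariates. *J. Amer. Statist. Assoc.* **117** 887–896.

KLINE, P., SAGGIO, R. and SØLVSTEN, M. (2020). Leave-out estimation of variance components. *Econometrica* **88** 1859–1898.

KLINE, P. and SANTOS, A. (2012). Higher order properties of the wild bootstrap under misspecification. *J. Econometrics* **171** 54–70.

KOLESÁR, M., MIN, P., WANG, W. and ZHANG, Y. (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.

LIANG, C. and MA, W. (2026). Diffusion bootstrap for high-dimensional linear models. arXiv:2607.24324.

LIU, R. Y. (1988). Bootstrap procedures under some non-i.i.d. models. *Ann. Statist.* **16** 1696–1708.

MAMMEN, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.* **21** 255–285.

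MECKES, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge Univ. Press.

VERSHYNIN, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing* (Y. C. Eldar and G. Kutyniok, eds.) 210–268. Cambridge Univ. Press.

VERSHYNIN, R. (2018). *High-Dimensional Probability.* Cambridge Univ. Press.

WITHERS, C. S. (1983). Expansions for the distribution and quantiles of a regular functional of the empirical distribution with applications to nonparametric confidence intervals. *Ann. Statist.* **11** 577–587.

WU, C. F. J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. *Ann. Statist.* **14** 1261–1295.
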